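# Near-Optimal Reuse of Logged World Feedback by Arbitrary Certification Procedures under a Known Reference Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

A log of world feedback is rarely consulted once. Policies, outcome models and learning agents are revised after their certificates are seen, and the revisions are judged on the same data. We ask how much data this reuse costs when the certification procedure is arbitrary. An auditor holds i.i.d. records whose law is at most $B$ times a known reference measure. An analyst, who does not see the log, adaptively submits $k$ real-valued procedures, each designed for $t$ fresh records. We prove that $\widetilde O(t\sqrt{\log B}\,\log k/\zeta^2)$ records suffice to return the fresh-data distribution of every procedure within Kolmogorov distance $\zeta$. A lower bound matches all four factors, up to logarithms, when $\zeta$ is small and $k$ and $B$ are not too small. The best earlier bounds we know for arbitrary procedures grow as $t\sqrt k$ or as $t^{3/2}$. With known propensities and bounded importance weights, one log can therefore certify the Value-at-Risk of many adaptively designed *learning agents* at the minimax cost of one, up to logarithmic factors. The results concern sample size; the auditor is not computationally efficient.

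## 1 Introduction

Measured outcomes such as failures, costs and delays allow a decision rule to be judged before it is deployed. Bourigault [4] asks when a log of such outcomes can certify the upper tail of a learned policy's loss. That work identifies a *coverage cliff*: without enough weighted evidence near the target quantile, the certificate jumps or becomes vacuous. It concludes that logged feedback is a limited statistical resource.

This raises the question of how quickly the resource is used up. A developer who receives a poor certificate changes the prior, the outcome model or the agent, and tries again. The next candidate then depends on the log. Existing tail certificates handle this dependence through a fixed prior, a predeclared tuning grid or a fixed list of candidates [4, 5]. They do not cover an open-ended sequence of redesigns.

Adaptive data analysis [1, 10] studies such sequences, mostly for averages of a function of one record. Many certification procedures have a different form. They fit propensities, train outcome models, optimize a bound over posteriors, or replay an agent that keeps learning after deployment. Consider an arbitrary procedure that needs $t$ records. At constant accuracy, $k$ procedures fixed in advance need $O(t\log k)$ records. For adaptive choices, Feldman and Steinke [12] obtain $\widetilde O(t\sqrt k)$, or $\widetilde O(t^{3/2}\sqrt{\log B}\log k)$ on a record space of size $B$. Both bounds are costly near a coverage cliff, where $t$ is already large. Can an arbitrary procedure be reused many times at a cost nearly linear in $t$?

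**Contributions.** All upper bounds assume i.i.d. records held by an auditor with unlimited computation.

(i) Given a reference measure with density ratio at most $B$, we answer this question affirmatively, with sample size $\widetilde O(t\sqrt{\log B}\log k/\zeta^2)$ at accuracy $\zeta$.

(ii) We prove a matching lower bound in an explicit parameter range.

(iii) With known propensities and bounded weights, we deduce near-minimax tail certificates for adaptively designed, history-dependent agents.

For finite actions, losses and certificate values, the appendix replaces the reference measure with unlabeled contexts.

## 2 Tail certification from a reused log

The auditor holds $n$ i.i.d. records from an unknown law $P$ on a space $\mathcal Z$. In a contextual bandit, a record is $Z=(X,A,Y)$, with context $X\sim P_X$, action $A\sim\pi_0(\cdot\mid X)$ and loss $Y$.

A *statistic* is any measurable, possibly randomized map $\mathcal C:\mathcal Z^t\to\mathbb R$. Its fresh-data CDF is

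$$F_{\mathcal C}(y)=\Pr\{\mathcal C(\omega)\le y\},\qquad \omega\sim P^{\otimes t}.$$

In round $i=1,\dots,k$, the analyst submits a statistic $\mathcal C_i$ and receives a CDF $\widehat F_i$. The analyst may know $P$ and may use all earlier answers, but has no other access to the log.

**Assumption 1 (Reference measure).** The auditor knows a probability measure $\nu$ and a number $B\ge3$ such that $P(E)\le B\nu(E)$ for every event $E$.

The constant $B$ enters only through its logarithm, so a crude reference is enough. In the following examples, replace $B$ by $3$ if it is smaller.

| What is known | Reference $\nu$ | $B$ |
|---|---|---|
| Each record has $d$ bits | uniform | $2^d$ |
| $P_X$; finite action and loss sets | $P_X\times$ uniform | $\lvert\mathcal A\rvert\lvert\mathcal Y\rvert$ |
| $P_X$ and $\pi_0$; losses in $[0,1]$ with conditional densities at most $f_{\max}$ | $P_X\times\pi_0\times$ Lebesgue | $f_{\max}$ |
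| Records are length-$H$ trajectories over finite state, action and loss sets | uniform | $(\lvert\mathcal S\rvert\lvert\mathcal A\rvert\lvert\mathcal Y\rvert)^H$ |

**Theorem 1 (Reuse by arbitrary procedures).** *There is an absolute constant $C$ with the following property. Let $t,k\ge1$ and $\zeta,\delta\in(0,1/2]$, and put $\iota=\log\frac{t\log B}{\zeta\delta}$. Suppose that*

$$n\ \ge\ C\,\iota^3\,\frac{t}{\zeta^2}\,\sqrt{\log B+\iota}\ (\log k+\iota).\tag{1}$$

*Then, for every $P$ satisfying Assumption 1 and every analyst, the auditor of Appendix B achieves, with probability at least $1-\delta$,*

$$\sup_y\big|\widehat F_i(y)-F_{\mathcal C_i}(y)\big|\le\zeta\qquad\text{for all } i\le k.\tag{2}$$

In our bounds, $\widetilde O$ hides only powers of $\iota$, and we take $k\ge2$. The statistics need not be smooth or stable. Any fresh-data guarantee of the following form therefore transfers to the reused log.

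**Corollary 2 (Validity and tightness transfer).** *Apply Theorem 1 with $\zeta=1/10$ and report $\widehat q_i=\inf\{y:\widehat F_i(y)\ge1/2\}$. On the event (2), for every $i$ and all real $a,b$,*

$$\Pr\{\mathcal C_i(\omega)\ge a\}\ge\tfrac34\ \Rightarrow\ \widehat q_i\ge a,\qquad \Pr\{\mathcal C_i(\omega)\le b\}\ge\tfrac34\ \Rightarrow\ \widehat q_i\le b.$$

Here $a$ may be the true tail risk and $b$ an instance-dependent bound on the certificate. The auditor needs to know neither.

For example, let $\mathcal C_i$ be the posterior-averaged VaR certificate of [4, Theorem 2] at confidence $3/4$, with the prior set equal to the submitted posterior. Under that theorem's assumptions and Assumption 1, all $k$ reported certificates are valid. They use $t$ in place of $n$ and contain no KL term. A procedure may also refit its propensity and outcome models internally at every submission.

## 3 Coverage cliffs under reuse

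A system that learns from world feedback usually continues to learn after deployment. An *agent* of horizon $h$ chooses each action from a distribution $\pi(\cdot\mid x,\text{history})$, where the history includes its earlier losses. Its *episode loss* is any measurable real function of its $h$ interactions, such as their total loss. Write $Q_p$ for the lower $p$-quantile of the episode loss in deployment.

**Theorem 3 (Tail certificates for learning agents).** *Let $\pi_0$ be known, let $W\ge1$, and let $0<\varepsilon\le\alpha/2$ with $\alpha\le1/2$. Consider horizon-$h$ agents satisfying $\pi\le W\pi_0$ at every history.*

*(a) Under Assumption 1, a log of size*

$$n=\widetilde O\!\left(\frac{hW\alpha}{\varepsilon^2}\sqrt{\log B}\,\log k\right)$$

*suffices for $k$ adaptively chosen agents and episode losses. With probability at least $1-\delta$, each receives a certificate satisfying*

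$$Q_{1-\alpha}\le\widehat q\le Q_{1-\alpha+\varepsilon}.\tag{3}$$

*Precisely, (1) suffices with $\zeta=1/10$ and $t=\lceil 8hW\lceil32\alpha/\varepsilon^2\rceil\rceil$.*

*(b) Achieving (3) with probability $3/4$ for one prespecified agent requires $n\ge hW\alpha/(512\varepsilon^2)$ in the worst case. This holds even with one context and binary losses.*

Taking $\varepsilon=\alpha/2$ locates the worst-case cliff for a single agent at tail level about $hW/n$. Adaptive redesign moves it only by logarithmic factors.

The next result shows that the factors in Theorem 1 cannot be avoided.

**Theorem 4 (Lower bound).** *There are absolute constants $c,\zeta_0,B_0>0$ with the following property. Let $t\ge1$ and $\zeta\le\zeta_0$, and let the integers $B,k$ satisfy*

$$B\ge\max\{B_0,(\zeta^{-1}\log k)^4\},\qquad k\ge(\zeta^{-1}\log B)^{16}.$$

*If an auditor achieves (2) with probability at least $1/2$ for every law on a $B$-point set and every analyst, then*

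$$n\ \ge\ c\,\frac{t\sqrt{\log B}\,\log k}{\zeta^2}.$$

## 4 Rate comparison

Table 1: Sample size for $k$ arbitrary $t$-record statistics on a $B$-point space, at constant accuracy. Secondary logarithmic factors are omitted.

| Method | Adaptive submissions? | Records |
|---|---|---|
| Evaluation on independent blocks | no | $t\log k$ |
| Fresh data for each submission | yes | $tk$ |
| Stable median [12] | yes | $t\sqrt k$ |
| Private multiplicative weights on blocks [12, 15] | yes | $t^{3/2}\sqrt{\log B}\log k$ |
| **Theorem 1** | yes | $t\sqrt{\log B}\log k$ |

**Single-record averages do not suffice.** Take $D$ equally likely contexts, one action and binary losses. In world $P_0$ each loss is a fair coin. In world $P_f$ it is a fixed function $f$ of the context. The event that some context appears with both losses is impossible under $P_f$. It is likely under $P_0$ once $t$ is a large multiple of $\sqrt D$.

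For a $[0,1]$-valued function of one record and uniformly random $f$, Hoeffding's inequality shows that the two expectations differ by more than $\tau$ with probability at most $2e^{-2D\tau^2}$. So $k'$ such averages, answered as in $P_0$, are also $\tau$-accurate for some $P_f$ unless $\log(2k')/\tau^2\ge2D$. Even at the nonadaptive price for these averages, this route costs order $t^2$ records.

## 5 Limitations and scope

The auditor integrates over exponentially many resampled logs, and its constants are large. We make no computational or empirical claim.

The analyst must reach the log only through the auditor. A posterior trained directly on the certification records still needs a guarantee such as [4]. The auditor reports numerical outputs of procedures, not the models they train. It transfers whatever fresh-data guarantee a procedure has, and it does not supply missing overlap.

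The upper and lower bounds differ by powers of $\iota$. For $k$ smaller than about $\log B$, the stable median is the better bound.

## Supplementary material overview

Appendix A credits earlier results and techniques. Appendix B defines the auditor. Appendix C states the four steps behind Theorem 1, and Appendix D treats an unknown context distribution. All proofs are in Appendix E.

## A Related work

**Off-policy tail certification.** CDF bands and risk bounds for a fixed policy appear in [7, 17]. The papers [4, 5] study quantile certificates for posteriors and for fixed candidate sets. Replay of history-dependent agents by rejection sampling is due to [9, 19]. Theorem 3 uses replay as its fresh-data procedure.

**Adaptive single-record queries.** For $t=1$, private multiplicative weights gives sample size $\widetilde O(\sqrt{\log B}\log k/\zeta^3)$ [1, 15]. Density assumptions relative to a known distribution are used in [15, 18]. Lyu and Talwar [20] show that the exponent $3$ is necessary for mechanisms that must also be accurate on the sample; see also [22]. For population accuracy alone they prove a lower bound with exponent $2$, up to a factor $\log(1/\zeta)$, and ask which exponent is right. Gribelyuk et al. [14] also take up the accuracy gap for statistical queries. Theorem 1 gives exponent $2$, but we claim no priority for the case $t=1$. Our contribution is the near-linear dependence on $t$ for arbitrary statistics, jointly with near-optimal dependence on the other parameters.

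**Queries on several records.** The closest predecessor is [12], which introduced adaptive reuse by arbitrary estimators. Corollary 2 is a guarantee of the interquantile type proposed there. Blanc [2] analyzes adaptive queries answered on subsamples. Feldman and Ghazi [11] separate multi-record queries from single-record queries.

**Techniques.** Exponential tilting of a public model comes from [15]. Charging a noisy test mainly when it fires is the sparse-vector principle; see [8]. Generalization through KL stability follows [1, 13]. Lemma 5 is a reverse hypercontractive inequality in the spirit of [3, 21], proved here for a resampling operator that can be built without knowing $P$. The lower bound combines the codes of [23] with the block composition of [6, 20] and a dilution step.

## B Formal setup and the auditor

Write $\mu=P^{\otimes t}$, and write $Uf=\int f\,dU$ for a finite measure $U$. Logarithms are natural. By conditioning on the analyst's randomness, we may treat the analyst as deterministic in all upper-bound proofs.

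**Parameters.** Let $m$ be the smallest positive integer with

$$2^m\ge\frac{10^4\,m^2\,t\log B}{\zeta^2\delta}.\tag{4}$$

Then $m=O(\iota)$. Set

$$\gamma=\frac{\zeta}{10m},\qquad J=\lceil2/\zeta\rceil,\qquad K=2J(k+2^m),\qquad \lambda=\frac{\log(2^{m+1}mK)}{\gamma},$$

$$\eta=\frac{2^{-m}}{t},\qquad \kappa=\frac{\eta}{B},\qquad q=\frac1{16(1+\log(1/\kappa))},\qquad R=\left\lceil\frac{\lambda}{\gamma}\sqrt{\frac6q}\right\rceil.$$

**Replicas.** A *replica* uses $2t$ records $(Z_i,Z_i')_{i\le t}$ and defines the measure

$$U=\bigotimes_{i=1}^t\left(\tfrac12\delta_{Z_i}+\tfrac12\delta_{Z_i'}+\eta\nu\right)\quad\text{on }\mathcal Z^t.$$

It has total mass $(1+\eta)^t$. Informally, each position takes one of two logged records or, very rarely, a reference draw.

**Levels.** Each level $j=1,\dots,m$ contains $R$ replicas $U_{j,1},\dots,U_{j,R}$. All replicas use disjoint records, so the auditor needs $2tmR$ records. At level $0$, set $U_{0,r}=\nu^{\otimes t}$ for all $r$.

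Level $j$ keeps a bounded *tilt* $G_j:\mathcal Z^t\to\mathbb R$, initially zero. Define

$$\Lambda_j(G)=\frac1R\sum_{r=1}^R\log U_{j,r}e^{G},\qquad M_j\phi=\frac1R\sum_{r=1}^R\frac{U_{j,r}(\phi e^{G_j})}{U_{j,r}e^{G_j}}.$$

Each $M_j$ is a probability measure on logs of length $t$. *Link $j$* joins levels $j-1$ and $j$. Let $\sigma(x)=1/(1+e^{-x})$.

**Algorithm 1: one pass on a test $\phi:\mathcal Z^t\to[0,1]$.**

For $j=1,\dots,m$ and $s\in\{-1,+1\}$, in a fixed order:

1. Compute $d=s(M_j\phi-M_{j-1}\phi)$.
2. Toss a coin with heads probability $\sigma(\lambda(d-2\gamma))$.
3. On heads, *update link $j$* as follows, and end the pass:

$$G_{j-1}\leftarrow G_{j-1}+2\gamma s\phi,\qquad G_j\leftarrow G_j-\gamma s\phi.$$

If all $2m$ coins show tails, *accept* $\phi$.

**Algorithm 2: answering a statistic $\mathcal C$.**

1. Let $\widehat F$ be the CDF of $\mathcal C(\omega)$ for $\omega\sim M_0$. Let $y_i$ be its lower $i/J$-quantile, for $1\le i<J$.
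2. Run passes on the tests $\omega\mapsto\Pr\{\mathcal C(\omega)\le y_i\}$ and $\omega\mapsto\Pr\{\mathcal C(\omega)<y_i\}$. These probabilities are over the internal randomness of $\mathcal C$.
3. As soon as a pass makes an update, return to step 1. If every test is accepted, output $\widehat F$.

After $K$ passes in total, the auditor stops reading the data and gives fixed default answers.

The *transcript* is the sequence of coin outcomes. It determines every test, tilt and answer, because $M_0$ uses no logged record. Let $T_j$ be the total number of updates of link $j$, and put $T_{m+1}=0$.

## C Certificate results

The argument allows the analyst to overfit the low levels, while the tilts keep each level in agreement with the next. The quantity $\mu G_j-\Lambda_j(G_j)$ measures the progress of this repair. The first lemma shows that a tilt chosen independently of a replica makes essentially no progress on it. The exponent $q$ depends on $t$ only logarithmically, which is why the final bound is nearly linear in $t$.

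**Lemma 5 (Resampling inequality).** *Under Assumption 1, a replica $U$ satisfies, for every fixed bounded measurable $G$,*

$$\mathbb E\exp\{q(\mu G-\log Ue^G)\}\le e^{qt\kappa}.$$

*Proof.* See Section E.1.

Progress must therefore be paid for by information about the replicas. The coins reveal little per update.

**Lemma 6 (Information cost of updates).** *For $1\le j\le m$, the final tilt satisfies*

$$\mathbb E[\mu G_j-\Lambda_j(G_j)]\le\frac{\gamma^2}{6}\,\mathbb E[T_j+T_{j+1}]+t\kappa.$$

*Proof.* See Section E.2.

An update typically makes more progress than its information can pay for. This forces updates to become geometrically rarer along the links.

**Lemma 7 (Geometric decay).** $\displaystyle\sum_{j=1}^m2^j\,\mathbb E T_j\le\frac{24\,t\log B}{\gamma^2}\le\frac{\delta}{4}\,2^m.$

*Proof.* See Section E.3.

With high probability the last link is never updated, so the last level behaves as an unused holdout.

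**Proposition 8 (Accuracy of accepted tests).** *With probability at least $1-\delta$, there are at most $2^m$ updates, and every accepted test satisfies $|M_0\phi-\mu\phi|\le\zeta/2$ when it is accepted.*

*Proof.* See Section E.4.

## D Extension to an unknown context distribution

Contexts can often be collected without acting. They can replace knowledge of $P_X$.

**Proposition 9 (Unlabeled contexts).** *Let $\mathcal A$ and $\mathcal Y$ be finite, and let $P_X$ be unknown and arbitrary. Suppose that each submitted statistic has at most $\Gamma\ge2$ possible values and that only $\widehat q_i$ is released. Let the log satisfy (1) with $B=\max\{3,|\mathcal A||\mathcal Y|\}$, $\zeta=1/10$ and failure level $\delta/2$. Suppose the auditor also has*

$$N\ge C'\big(t^2+tk\log\Gamma+t\log(1/\delta)\big)$$

*independent contexts from $P_X$, where $C'$ is an absolute constant. Then an auditor achieves both implications of Corollary 2, for all $i$, with probability at least $1-\delta$.*

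*Proof.* See Section E.8.

The amount of feedback remains logarithmic in $k$ and independent of the context dimension. We do not claim that the number of unlabeled contexts is optimal.

## E Proofs

### E.1 Proof of Lemma 5

*Proof idea.* For one position, the reference measure lets us clip the tilt to a logarithmic range. Averaging over two records then gives a convexity gain that dominates the fluctuations. The inequality extends to $t$ positions with the same exponent.

**One position.** Let $u=\frac12\delta_Z+\frac12\delta_{Z'}+\eta\nu$ and let $g$ be bounded. We show that

$$\mathbb E\exp\{q(Pg-\log ue^g)\}\le e^{q\kappa}.\tag{5}$$

The left side is unchanged by adding a constant to $g$, so assume $Pe^g=1$. Assumption 1 then gives $\eta\,\nu e^g\ge\kappa$.

Put $L=\log(1/\kappa)$ and let $\bar g$ be $g$ clipped to $[-L,L]$. Since $e^{\bar g}\le e^g+\kappa$,

$$ue^g\ge\tfrac12\big(e^{\bar g(Z)}+e^{\bar g(Z')}\big).$$

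Also $Pg-P\bar g\le P(g-L)_+\le Pe^{g-L}=\kappa$.

Set $\xi=\bar g(Z)-P\bar g$, define $\xi'$ likewise from $Z'$, and let

$$V=\log\frac{e^\xi+e^{\xi'}}2=\frac{\xi+\xi'}2+\log\cosh\frac{\xi-\xi'}2.$$

Then $Pg-\log ue^g\le\kappa-V$, so it suffices to show $\mathbb Ee^{-qV}\le1$.

For $v\ge0$, the inequality $e^{2v}\ge1+2v$ gives $\tanh v\ge v/(1+v)$. Integrating yields $\log\cosh v\ge v^2/(2(1+|v|))$ for all real $v$. By Jensen's inequality in $\xi'$ and the bound $|\xi|\le2L$,

$$\mathbb EV\ge\mathbb E\log\cosh(\xi/2)\ge\frac{\mathbb E\xi^2}{8(1+L)}=2q\,\mathbb E\xi^2.$$

The value $V$ lies between $\xi$ and $\xi'$, so $V^2\le\xi^2+\xi'^2$ and $|qV|\le1$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{-qV}\le1-q\,\mathbb EV+2q^2\,\mathbb E\xi^2\le1.$$

This proves (5).

**Several positions.** Keep $\eta,\kappa,q$ fixed and induct on the number $l$ of positions. Write $U=U'\otimes u$, and define

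$$\Delta(z)=P^{\otimes(l-1)}G(\cdot,z)-\log U'e^{G(\cdot,z)}.$$

Condition on $U'$ and apply (5) to $g(z)=\log U'e^{G(\cdot,z)}$. Followed by Jensen's inequality, this gives

$$\mathbb E\big[e^{q(P^{\otimes l}G-\log Ue^G)}\,\big|\,U'\big]\le e^{q\kappa}e^{qP\Delta}\le e^{q\kappa}\int e^{q\Delta(z)}P(dz).$$

By induction, $\mathbb Ee^{q\Delta(z)}\le e^{q(l-1)\kappa}$ for every $z$. Taking expectations completes the proof. ∎

### E.2 Proof of Lemma 6

*Proof idea.* Replace one replica by an independent copy. The log-odds of each coin barely change, and the resulting KL divergence is proportional to the probability of heads. A change of measure then transfers Lemma 5 to the adaptive tilt.

If $p=\sigma(a)$ and $|x|\le1$, then

$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\sigma(a+x))\big)=\log(1-p+pe^x)-px\le p(e^x-1-x)\le px^2.\tag{6}$$

Fix a replica $U$ at level $j$. Let $\tau$ be the real transcript. Let $\tau'$ be the transcript of a run in which the records of $U$ are replaced by independent copies.

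Condition on all records, including the copies. At any common transcript prefix, the two runs have the same tilts and the same test. Their values of $M_j\phi$ differ by at most $1/R$, and all other $M_i\phi$ agree. So only the coins of links $j$ and $j+1$ are affected, and their log-odds differ by at most $\lambda/R\le1$.

Apply the chain rule for KL and (6). The expected sum of heads probabilities on a link equals the expected number of its updates. Averaging over the records and using data processing gives

$$\mathrm{KL}\big(\mathrm{Law}(U,\tau)\,\|\,\mathrm{Law}(U,\tau')\big)\le\frac{\lambda^2}{R^2}\,\mathbb E[T_j+T_{j+1}].$$

The transcript $\tau'$ is independent of $U$, so Lemma 5 applies to the tilt that it determines. The Donsker–Varadhan inequality, $\mathbb E_1f\le\mathrm{KL}(\mathbb P_1\|\mathbb P_2)+\log\mathbb E_2e^f$, now yields

$$q\,\mathbb E[\mu G_j-\log Ue^{G_j}]\le\frac{\lambda^2}{R^2}\,\mathbb E[T_j+T_{j+1}]+qt\kappa.$$

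Divide by $q$ and average over the replicas of level $j$. The choice of $R$ ensures $\lambda^2/(qR^2)\le\gamma^2/6$. ∎

### E.3 Proof of Lemma 7

*Proof idea.* Give level $j$ weight $2^j$ in a single potential. An update of link $j$ typically raises it by order $2^j\gamma^2$. Lemma 6 bounds the final potential by half the total gain, plus the contribution of level $0$.

Let $S=\sum_{j=1}^m2^j\,\mathbb ET_j$. Every update preserves the identity $\sum_{j=0}^m2^jG_j=0$. Hence the potential has two expressions:

$$\Psi=-\sum_{j=0}^m2^j\Lambda_j(G_j)=\sum_{j=0}^m2^j\big[\mu G_j-\Lambda_j(G_j)\big].\tag{7}$$

**Lower bound.** Initially $\Lambda_0(0)=0$ and $\Lambda_j(0)\le t\eta=2^{-m}$ for $j\ge1$, so $\Psi\ge-2$.

Hoeffding's lemma, applied to each normalized tilted replica, gives

$$\Lambda_j(G_j+x\phi)\le\Lambda_j(G_j)+xM_j\phi+x^2/8.$$

An update of link $j$ with discrepancy $d$ therefore increases $\Psi$ by at least

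$$2^j\big(\gamma d-\tfrac38\gamma^2\big)\ \ge\ 2^j\big(\tfrac12\gamma^2-\mathbf 1\{d<\gamma\}\big),$$

where we used $d\ge-1$ and $\gamma\le1/10$.

A coin with $d<\gamma$ shows heads with probability at most $e^{-\lambda\gamma}$. There are at most $2mK$ coins, so the expected number of such updates is at most $2mKe^{-\lambda\gamma}=2^{-m}$. Thus

$$\mathbb E\Psi_{\rm final}\ge\tfrac12\gamma^2S-3.\tag{8}$$

**Upper bound.** Assumption 1 and Jensen's inequality give $\nu^{\otimes t}e^G\ge B^{-t}e^{\mu G}$. So level $0$ contributes at most $t\log B$ to the second expression in (7).

For the other levels, apply Lemma 6 together with

$$\sum_{j=1}^m2^j\,\mathbb E[T_j+T_{j+1}]\le\tfrac32S,\qquad\sum_{j=1}^m2^jt\kappa\le2.$$

This gives

$$\mathbb E\Psi_{\rm final}\le t\log B+\tfrac14\gamma^2S+2.\tag{9}$$

The number of passes is bounded, so $S$ is finite. Comparing (8) and (9),

$$S\le\frac{4(t\log B+5)}{\gamma^2}\le\frac{24\,t\log B}{\gamma^2}=\frac{2400\,m^2\,t\log B}{\zeta^2}.$$

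By (4), the last quantity is at most $\delta2^m/4$. ∎

### E.4 Proof of Proposition 8

*Proof idea.* If the last link is never updated, the run coincides with one that never reads the last level. That level is then accurate, and acceptance carries its accuracy down the links.

By Lemma 7 and Markov's inequality,

$$\Pr\{T_m\ge1\}\le\delta/4,\qquad\Pr\Big\{\sum_jT_j>2^m\Big\}\le\delta/8.$$

Couple the real run with a *shadow run*. It uses the same data and the same random numbers, but declares every coin of link $m$ to be tails. Its at most $K$ tests are independent of level $m$. On the event $\{T_m=0\}$, the two runs coincide and $G_m=0$ throughout.

For a fixed test and $G_m=0$, the value $M_m\phi$ is an average of $R$ i.i.d. variables in $[0,1]$. Their mean is $\widetilde P^{\otimes t}\phi$, where $\widetilde P=(P+\eta\nu)/(1+\eta)$. This mean is within $t\eta=2^{-m}\le\gamma$ of $\mu\phi$.

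Since $R\gamma^2\ge\lambda\gamma$, Hoeffding's inequality shows that all shadow tests satisfy

$$|M_m\phi-\mu\phi|\le2\gamma,$$

except with probability $2Ke^{-2R\gamma^2}\le2^{-m}$.

In the real run, a coin with $d>3\gamma$ shows tails with probability at most $e^{-\lambda\gamma}$. So, except with probability $2^{-m}$, every accepted test has $|M_j\phi-M_{j-1}\phi|\le3\gamma$ for all $j$.

Outside these four exceptional events, each accepted test satisfies

$$|M_0\phi-\mu\phi|\le(3m+2)\gamma\le\zeta/2.$$

Their total probability is at most $3\delta/8+2^{1-m}\le\delta$. ∎

### E.5 Proofs of Theorem 1 and Corollary 2

*Proof idea.* Accuracy on both sides of a grid of quantiles gives uniform accuracy. The bound on updates limits the number of restarts.

Work on the event of Proposition 8. Each sweep through Algorithm 2 uses fewer than $2J$ passes and ends in an answer or an update. At most $k+2^m$ sweeps are needed, so all $k$ statistics are answered within $K$ passes.

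Fix an answer $\widehat F$ and write $F=F_{\mathcal C}$. The measure $M_0$ did not change during the final sweep. So $F$ and $\widehat F$ differ by at most $\zeta/2$ at each $y_i$, and so do their left limits.

Put $y_0=-\infty$ and $y_J=\infty$. If $y_i\le y<y_{i+1}$, monotonicity gives

$$\frac iJ\le\widehat F(y)\le\frac{i+1}J,\qquad\frac iJ-\frac\zeta2\le F(y)\le\frac{i+1}J+\frac\zeta2.$$

Hence $|F(y)-\widehat F(y)|\le1/J+\zeta/2\le\zeta$, which is (2).

Finally, (4) gives $\log K=O(\log k+m)$ and $1/q=O(\log B+m)$. Therefore

$$2tmR=O\!\left(\frac{t\,m^3}{\zeta^2}(\log k+m)\sqrt{\log B+m}\right).$$

Since $m=O(\iota)$, this proves Theorem 1.

For the corollary, suppose $\Pr\{\mathcal C_i\ge a\}\ge3/4$ and $\widehat q_i<a$. Then $F_{\mathcal C_i}(\widehat q_i)\le1/4$ while $\widehat F_i(\widehat q_i)\ge1/2$, contradicting (2). If $F_{\mathcal C_i}(b)\ge3/4$, then $\widehat F_i(b)\ge1/2$, so $\widehat q_i\le b$. Both arguments hold for any CDF error below $1/4$. ∎

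### E.6 Proof of Theorem 3

*Proof idea.* Replay turns a fresh log into independent episodes, and their empirical quantile is a statistic to which Corollary 2 applies. The lower bound hides a rare failure behind a rarely logged action.

**(a)** Scan an infinite i.i.d. stream of records. Accept $(X,A,Y)$ as the agent's next interaction with probability

$$\frac{\pi(A\mid X,\text{history})}{W\pi_0(A\mid X)}.$$

Given the past, acceptance has probability exactly $1/W$, and an accepted record has the law of the next interaction in deployment. Restart the agent after every $h$ acceptances.

Collect $n_0=\lceil32\alpha/\varepsilon^2\rceil$ episodes, and let $\mathcal C^*$ be the empirical $(1-\alpha+\varepsilon/2)$-quantile of their losses. Represent these losses as $Q_{V_1},\dots,Q_{V_{n_0}}$ with i.i.d. uniform $V_i$. There are two ways to fail:

- If $\mathcal C^*<Q_{1-\alpha}$, the fraction of the $V_i$ in $[1-\alpha,1]$ is at most $\alpha-\varepsilon/2$. Its mean is $\alpha$.
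- If $\mathcal C^*>Q_{1-\alpha+\varepsilon}$, the fraction in $(1-\alpha+\varepsilon,1]$ exceeds $\alpha-\varepsilon/2$. Its mean is $\alpha-\varepsilon$.

By Chebyshev's inequality, each event has probability at most $4\alpha/(n_0\varepsilon^2)\le1/8$.

The replay reads $n_0hW$ records in expectation. It therefore needs more than $t$ records with probability at most $1/8$. Let $\mathcal C$ equal $\mathcal C^*$ if $t$ records suffice, and zero otherwise. Each inequality in (3) then holds for $\mathcal C$ with probability at least $3/4$. Corollary 2 completes the proof.

**(b)** Use one context and two actions. The agent always plays action 1, which is logged with probability $1/W$ and has loss $\mathrm{Ber}(\theta)$. The other action has zero loss. The episode loss is the total loss.

This total is positive with probability $a$ when $\theta=\theta(a):=1-(1-a)^{1/h}$. Take $\theta_0=\theta(\alpha-\varepsilon)$ and $\theta_1=\theta(\alpha+\varepsilon)$. Condition (3) forces $\widehat q\le0$ in the first world and $\widehat q\ge1$ in the second.

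On $[0,3/4]$ we have $1/h\le\theta'(a)\le4/h$ and $\theta(a)\le a$. So $\theta_1-\theta_0\le8\varepsilon/h$, $\theta_1\ge\alpha/h$ and $1-\theta_1\ge1/4$. The KL divergence between the two logs is at most

$$\frac nW\cdot\frac{(\theta_1-\theta_0)^2}{\theta_1(1-\theta_1)}\le\frac{256\,n\varepsilon^2}{hW\alpha}.$$

Success with probability $3/4$ in both worlds requires total variation at least $1/2$. By Pinsker's inequality, the KL divergence must then be at least $1/2$. ∎

### E.7 Proof of Theorem 4

*Proof idea.* Run about $\zeta^{-2}\log k$ independent fingerprinting attacks. Accurate answers about signed sums reveal the answers to most of them. Each attack defeats a sample of order $\sqrt{\log B}$ informative records, and only one record in $t$ is informative.

We use the following result. It is Theorem 2.2 of Steinke and Ullman [23], with robustness parameter $1/4$ and false-accusation fraction $1/20$.

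> There are constants $r_0,C_1$ such that, for each $r\ge r_0$, a randomized code with $20r$ users and $\ell\le C_1r^2$ rounds has the following property. An adversary picks a coalition of $r$ users, unknown to the code. In each round, the code produces a column in $\{\pm1\}^{20r}$. The adversary sees the entries of the coalition members not yet accused and replies with a sign. The code may then accuse users. For every adversary, with probability at least $19/20$, at most $2r$ users are accused in total, and in more than $\ell/4$ rounds the reply differs from every entry of the column.

Say that a code *succeeds* when both conclusions hold.

**Parameters.** Take $r=\lfloor\sqrt{\log B/(4C_1)}\rfloor$, so that $\ell\le\frac14\log B$. Let $b_0$ be the largest power of two with $8\zeta\sqrt{3b_0}\le1/20$. Put $b_1=\lfloor\frac12\log_2k\rfloor$ and $b=b_0b_1$. For suitable $B_0$ and $\zeta_0$, we have $r\ge r_0$, $b_0\ge4$ and $b\asymp\zeta^{-2}\log k$. We show that $n\le tbr/20$ records do not suffice.

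Let $\mathcal H$ be a four-wise independent family of $b_0^4$ sign vectors of length $b_0$. One such family is obtained by reading one bit of the values of polynomials of degree at most three over $\mathbb F_{b_0}$. For $\chi$ uniform in $\mathcal H$, we have $\mathbb E\langle\chi,v\rangle^2=\|v\|_2^2$ and $\mathbb E\langle\chi,v\rangle^4\le3\|v\|_2^4$. Hölder's inequality then gives

$$\mathbb E|\langle\chi,v\rangle|\ge\frac{\|v\|_2}{\sqrt3}\ge\frac{\|v\|_1}{\sqrt{3b_0}}.\tag{10}$$

Index $b$ *groups* by $u=(i,l)\in[b_0]\times[b_1]$. Let $\Sigma$ consist of the vectors $w_{(i,l)}=\chi_is_l$ with $\chi\in\mathcal H$ and $s\in\{\pm1\}^{b_1}$.

**The world.** Each group $u$ has $20r$ users. Each user $v$ has an independent uniform key $\mathsf k_{u,v}\in\{\pm1\}^\ell$. A record equals a null symbol with probability $1-1/t$. Otherwise it is a uniformly chosen triple $(u,v,\mathsf k_{u,v})$.

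The record space, including all possible keys, has $1+20rb2^\ell$ points. Since $b\le\sqrt B$ and $2^\ell\le B^{1/4}$, this is at most $B$ when $B_0$ is large.

**The analyst.** The analyst runs an independent code for each group. In round $j$, let $c_{u,v}$ be the column of code $u$, with the entries of previously accused users replaced by $+1$. Let $x_u$ be its average over $v$. Define the masked bits $e_{u,v}=c_{u,v}\mathsf k_{u,v}(j)$.

For each $w\in\Sigma$, the analyst submits the following statistic. Find the first non-null record $(u,v,\mathsf k)$ and output $w_ue_{u,v}\mathsf k(j)$. If there is none, output zero. Its CDF at $-1$ is

$$\frac{p_t}2\left(1-\frac{\langle w,x\rangle}b\right),\qquad p_t=1-(1-1/t)^t\ge\frac12.$$

An answer satisfying (2) therefore estimates $\langle w,x\rangle/b$ within $4\zeta$.

The analyst chooses $\widehat x\in[-1,1]^b$ to minimize the largest discrepancy from these estimates. It replies $\operatorname{sign}(\widehat x_u)$ to code $u$, breaking ties arbitrarily. The total number of submissions is at most

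$$\ell\,b_0^4\,2^{b_1}\le(\log B)\zeta^{-8}\sqrt k\le k.$$

If the answers in a round are accurate, then $|\langle w,\widehat x-x\rangle|\le8\zeta b$ for all $w\in\Sigma$. Maximize over $s$, average over $\chi$ and apply (10). This gives

$$\frac{\|\widehat x-x\|_1}b\le8\zeta\sqrt{3b_0}\le\frac1{20}.\tag{11}$$

**Most codes succeed.** Fix a group $u$. The log contains $n/(tb)\le r/20$ of its records in expectation. With probability at least $19/20$, it therefore contains at most $r$ of its users. Condition on such a set of sampled identities, and pad it to a coalition of size $r$.

For a user outside the coalition, each round uses a new key bit that the auditor never sees. The corresponding masked bit is uniform and can be simulated without the column. For a coalition member, the masked bit can be computed from the key and from what the adversary is shown. The auditor, the other codes and the decoding step thus form a legitimate adversary for code $u$.

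So each code succeeds with probability at least $9/10$. By Markov's inequality, at least half of the codes succeed with probability at least $4/5$.

**Conclusion.** Consider a successful code and a round in which its reply differs from every entry. The original column is constant, and at most one tenth of it was replaced. So $|x_u|\ge4/5$, with sign opposite to the reply, and $|\widehat x_u-x_u|\ge4/5$.

If half of the codes succeed, the average over rounds of $\|\widehat x-x\|_1/b$ is at least $\frac12\cdot\frac14\cdot\frac45=\frac1{10}$. By (11), some answer violates (2).

The auditor thus fails with probability at least $4/5$ on average over the keys, and hence for some fixed keys. Finally, $tbr\asymp t\zeta^{-2}\sqrt{\log B}\log k$. ∎

### E.8 Proof of Proposition 9

*Proof idea.* Treat a large pool of contexts as the population. Theorem 1 applies conditionally on the pool. The released answers have too few possible values to overfit it.

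Draw indices $I_1,\dots,I_n$ independently and uniformly from $[N]$. Place a different logged record at each distinct index that occurs. Fill the remaining positions with unlabeled contexts, and imagine them completed with unobserved actions and losses drawn from $P$ given the context. The resulting pool $Z_1,\dots,Z_N$ is i.i.d. from $P$ and independent of the indices.

Let $P'$ be the empirical law of the pool. Conditionally on the pool, the observed records $Z_{I_1},\dots,Z_{I_n}$ are i.i.d. from $P'$. Let $\nu'$ be the empirical context law times the uniform law on $\mathcal A\times\mathcal Y$. The auditor knows $\nu'$, and $P'\le B\nu'$. By Theorem 1, with probability at least $1-\delta/2$, every computed CDF is within $1/10$ of the corresponding CDF under $P'^{\otimes t}$.

Each released answer has at most $\Gamma$ possible values. So the analyst's statistics belong to a fixed family of size at most $\Gamma^k$. Their CDFs are described by at most $\Gamma^{k+1}$ fixed tests $\phi:\mathcal Z^t\to[0,1]$.

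For each test, $P'^{\otimes t}\phi$ is within $t^2/N$ of the average of $\phi$ over tuples of distinct pool indices. Hoeffding's inequality for U-statistics [16] states that this average deviates from $\mu\phi$ by more than $x$ with probability at most $2e^{-2\lfloor N/t\rfloor x^2}$.

Take $x=1/20$ and a union bound. For $C'$ large enough, all the tests satisfy $|P'^{\otimes t}\phi-\mu\phi|\le1/10$ with probability at least $1-\delta/2$. The total CDF error is then at most $1/5<1/4$, and the argument for Corollary 2 applies. ∎
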